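\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{fullpage}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{convention}{Convention}

\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\L{\mathcal{L}}
\def\K{\mathcal{K}}
\def\F{\mathcal{F}}
\def\E{\mathbb{E}}
\def\tw{\widetilde w}
\def\tx{\widetilde x}
\def\ty{\widetilde y}
\def\tom{\widetilde\omega}
\def\sgn{\operatorname{sgn}}
\def\Re{\operatorname{Re}}

\begin{document}

\title{Decay and growth of higher moments for delay geometric Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask up to which order the moments of the delay geometric Brownian motion
$\d w=-w(t-\tau)\,\d t+\sigma w(t-\tau)\,\d B_t$, with constant initial datum, decay.
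We prove an explicit lower bound on the growth rate of every moment of order $p>1$.
For $0<\tau\le 1/4$ and $0<\sigma^2\le 1/3$, an almost matching upper bound shows that the critical order
differs by at most one from $\K(\tau)/\sigma^2$, where
$\K(\tau)=\min_{\gamma>0}(1+\gamma e^{\gamma\tau})^2/(2\gamma)>2$.
Thus the delay, which always lowers the noise threshold in mean square, can raise it for higher moments.
For fixed $p>1$, all sufficiently small delays raise the threshold if and only if $p\ge3$,
and some delay raises it if and only if $p$ exceeds a constant $p_c\in(2,3)$.
The proofs use a change of measure (growth), a Lyapunov functional (decay)
and a forward-backward estimate (small delays).
\end{abstract}

\maketitle

\textbf{2020 MR Subject Classification}: 34K20, 34K25, 34K50, 60H10
\vspace{2mm}

\section{Introduction}\label{sec:Intro}
The moments of the geometric Brownian motion
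\begin{equation}\label{eq:GBM}
   \d w(t)=-w(t)\,\d t+\sigma w(t)\,\d B_t,\qquad w(0)=1,
\end{equation}
are explicit: $\E|w(t)|^p=\exp\bigl(pt\,[(p-1)\sigma^2/2-1]\bigr)$.
Here $B_t$ is a scalar Wiener process and $\sigma>0$, and time is scaled so that the drift coefficient equals one.
The moment of order $p>1$ therefore decays exactly when
\begin{equation}\label{cond:GBM}
   (p-1)\sigma^2<2 .
\end{equation}
If the drift and the noise react to the state with a lag $\tau>0$, one obtains the delay geometric Brownian motion
\begin{equation}\label{eq:main}
   \d w(t)=-w(t-\tau)\,\d t+\sigma w(t-\tau)\,\d B_t .
\end{equation}
Haskovec \cite{H}, improving on \cite{EHS}, proved that its mean square tends to zero if
\begin{equation}\label{cond:H}
   \tau<1,\qquad \sigma<\sqrt{2-\tau}-\sqrt\tau .
\end{equation}
He also gave a condition for monotone exponential decay from a constant initial datum.
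For $\tau=0$, both conditions reduce to \eqref{cond:GBM} with $p=2$.

One may try to improve these results by admitting more noise, or by raising the order of the moment.
In mean square the limit is known.
Let $\tau<\pi/2$ and let $r$ be the fundamental solution of $\dot r(t)=-r(t-\tau)$.
By Appleby, Mao and Riedle \cite{AMR}, the mean square of a solution with constant nonzero datum
decays exponentially if $\sigma^2\int_0^\infty r^2<1$, and does not tend to zero otherwise.
The integral is a stationary variance, which was computed by K\"uchler and Mensch \cite{KM}:
\begin{equation}\label{eq:KM}
   \int_0^\infty r(t)^2\,\d t=\frac{1+\sin\tau}{2\cos\tau}.
\end{equation}
In particular, every delay lowers the noise level that the mean square tolerates.
This leaves two questions. Up to which order do the moments of \eqref{eq:main} decay?
And is the delay harmful to all of them, so that \eqref{cond:GBM} remains necessary?

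The theory of \cite{AMR} rests on a closed renewal equation for second moments,
and the related characterizations in \cite{WLL,AL,AT} also concern the mean square.
Almost sure exponents of linear stochastic delay equations are estimated in \cite{MS}.
For moments of order $p$, Razumikhin-type theorems \cite{Mao96} give sufficient conditions for decay,
and formal small-delay approximations are developed in \cite{GLL,Frank}.
We know of no earlier result that locates the threshold of \eqref{eq:main} for a moment of order $p>2$,
or that proves decay beyond \eqref{cond:GBM}.

Theorem~\ref{thm:lower} below bounds the growth rate of the moments from below, for all $p>1$, $\tau$ and $\sigma$.
Theorem~\ref{thm:upper} shows that for $\tau\le1/4$ and $p>2$ the resulting noise threshold is correct up to a relative error $4\tau/(p-2)$.
If also $\sigma^2\le1/3$, this determines the critical order of the moments up to $\pm1$.
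The answer to the second question is negative: a delay can stabilize a moment that grows without it.
Theorem~\ref{thm:small} shows that for small delays this effect begins exactly at the third moment.

Section~\ref{sec:main} states and discusses the results.
Sections~\ref{sec:lower}, \ref{sec:upper} and \ref{sec:small} contain the proofs of the three theorems.

\section{Main results}\label{sec:main}
Let $\tau,\sigma>0$. As in \cite[Theorem 2]{H} we take a constant initial datum, normalized to
\begin{equation}\label{IC}
   w(s)=1\qquad\mbox{for } s\le0 .
\end{equation}
The method of steps gives a unique solution of \eqref{eq:main}, \eqref{IC}.
By the Burkholder--Davis--Gundy inequality, its supremum over any bounded interval has moments of all orders.
Almost surely, $w$ does not vanish identically on any interval of length $\tau$.
Indeed, its quadratic variation would then force it to vanish on the preceding interval, and eventually at $t=0$.

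\begin{convention}
A tilde marks evaluation at time $t-\tau$, so that $\tw=w(t-\tau)$ and $w=w(t)$.
We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\F_t$ for the filtration of $B$.
Throughout, $p>1$ and
\[
   \kappa:=(p-1)\sigma^2 .
\]
\end{convention}

We define the growth rate and the normalized noise threshold of the $p$-th moment by
\[
   \Lambda_p(\tau,\sigma):=\limsup_{t\to\infty}\frac1t\log\|w(t)\|_p,\qquad
   K_p(\tau):=\sup\bigl\{(p-1)\sigma^2:\ \sigma>0,\ \Lambda_p(\tau,\sigma)<0\bigr\},
\]
with $\sup\emptyset:=0$. Without delay the threshold equals $2$ for every $p$, by \eqref{cond:GBM}.
The following properties are consequences of known results.
The use of hypercontractivity in (ii) is borrowed from L\^e \cite{Le}, who applied it to the parabolic Anderson model.

\begin{proposition}\label{prop:basic}\leavevmode
\begin{enumerate}[(i)]
\item $\Lambda_p$ is nondecreasing in $\sigma$. Hence the $p$-th moment decays exponentially if $\kappa<K_p(\tau)$, and does not if $\kappa>K_p(\tau)$.
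\item For $1<p\le q$ we have $K_p(\tau)\le K_q(\tau)\le\frac{q-1}{p-1}K_p(\tau)$.
\item $K_2(\tau)=2\cos\tau/(1+\sin\tau)$ for $\tau<\pi/2$, and $K_p(\tau)=0$ for all $p$ if $\tau\ge\pi/2$.
\item The solution $\bar w$ of \eqref{eq:main} with any deterministic datum $w_0\in C^1[-\tau,0]$ satisfies
$\|\bar w(t)\|_p\le C\|w(t+\tau)\|_p$, with $C$ independent of $t\geq 0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $w_\sigma$ for the solution with noise intensity $\sigma$.
Let $0<\varrho\le1$ and let $B'$ be an independent copy of $B$.
The Ornstein--Uhlenbeck operator acts on functionals of $B$ by
\[
   T_\varrho F(B):=\E\bigl[F\bigl(\varrho B+\sqrt{1-\varrho^2}\,B'\bigr)\bigm|B\bigr].
\]
Drive \eqref{eq:main} by $\varrho B+\sqrt{1-\varrho^2}B'$ and condition on $B$.
The integral against $B'$ drops out, so $T_\varrho w_\sigma(t)=w_{\varrho\sigma}(t)$ by uniqueness.
Nelson's theorem \cite{Nelson} states that $\|T_\varrho F\|_q\le\|F\|_p$ whenever $1<p\le q$ and $\varrho^2\le(p-1)/(q-1)$.
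Under these conditions, therefore, $\Lambda_q(\tau,\varrho\sigma)\le\Lambda_p(\tau,\sigma)$.
The case $q=p$ gives (i), and the case $\varrho^2=(p-1)/(q-1)$ gives the first inequality of (ii).
The second one follows from $\|w\|_p\le\|w\|_q$.

The formula in (iii) combines \cite{AMR} with \eqref{eq:KM}.
For $\tau\ge\pi/2$ the equation $ze^{z\tau}=-1$ has a root with $\Re z\ge0$, so the mean $\E[w(t)]=r(t+\tau)$ does not tend to zero.

For (iv), note that $w(s)=1-s+\sigma B_s$ on $[0,\tau]$. The Gaussian variable
\[
   \chi:=w_0(-\tau)+\frac1\sigma\int_0^\tau\bigl(w_0'(s-\tau)+w_0(-\tau)\bigr)\,\d B_s
\]
satisfies $\E[\chi w(s)]=w_0(s-\tau)$ on this interval.
Let $\widehat B_t:=B_{t+\tau}-B_\tau$, which is independent of $\F_\tau$.
Then $\E[\chi w(t+\tau)\,|\,\widehat B]$ solves \eqref{eq:main}, driven by $\widehat B$, with datum $w_0$.
The conditional H\"older inequality gives the claim with $C=\|\chi\|_{p/(p-1)}$.
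\end{proof}

The first theorem limits any extension of the mean square results to higher moments. We put
\begin{equation}\label{def:K}
   \Gamma(\tau,\kappa):=\sup_{\gamma\in\R}\left\{\gamma-\frac{(1+\gamma e^{\gamma\tau})^2}{2\kappa}\right\},\qquad
   \K(\tau):=\min_{\gamma>0}\frac{(1+\gamma e^{\gamma\tau})^2}{2\gamma}.
\end{equation}
The minimum is attained at the unique $\gamma_*\in(0,1)$ with $\gamma_*(1+2\gamma_*\tau)e^{\gamma_*\tau}=1$.
In terms of $g:=\gamma_*\tau$, the graph of $\K$ is the curve
\begin{equation}\label{param}
   \tau=g(1+2g)e^g,\qquad \K(\tau)=\frac{2(1+g)^2e^g}{1+2g},\qquad g>0 .
\end{equation}
In particular, $\K$ is increasing and $\K(\tau)>2$.

\begin{theorem}\label{thm:lower}
For all $p>1$ and $\tau,\sigma>0$,
\[
   \Lambda_p(\tau,\sigma)\ge\Gamma(\tau,\kappa),\qquad K_p(\tau)\le\K(\tau).
\]
If $\kappa>\K(\tau)$, then $\|w(t)\|_p\ge e^{ct}$ for some $c>0$ and all $t\ge0$.
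Moreover, $K_p(\tau)<3.2$ for all $p$ and $\tau$, and $\sup_{p>1}K_p(\tau)\to0$ as $\tau\to\pi/2$.
\end{theorem}

The last statement shows that the bound $\K(\tau)$ cannot be sharp for all delays.
The second theorem shows that it is the best bound independent of $p$ when $\tau\le1/4$.

\begin{theorem}\label{thm:upper}
Let $0<\tau\le1/4$ and $p>2$. If $\kappa\le\K(\tau)$, then
\begin{equation}\label{rate}
   \Gamma(\tau,\kappa)\le\Lambda_p(\tau,\sigma)\le\Gamma(\tau,\kappa)+\frac{4\tau}{p-2}.
\end{equation}
Furthermore,
\begin{equation}\label{twosided}
   \left(1-\frac{4\tau}{p-2}\right)\K(\tau)\le K_p(\tau)\le\K(\tau),
\end{equation}
so that $K_p(\tau)\to\K(\tau)$ as $p\to\infty$.
\end{theorem}

\begin{corollary}\label{cor}
Let $0<\tau\le1/4$.
\begin{enumerate}[(a)]
\item If $0<\sigma^2\le1/3$, then $\E|w(t)|^p$ decays exponentially for $p\le\K(\tau)/\sigma^2-1$
and grows exponentially for $p>\K(\tau)/\sigma^2+1$.
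\item $K_p(\tau)>2$ for every $p\ge10$.
\end{enumerate}
\end{corollary}

The parameters in (a) all satisfy \eqref{cond:H}. For them, (a) tells how far the conclusion of \cite[Theorem 1]{H} can be strengthened.
For example, let $\tau=1/4$ and $\sigma=1/10$. Then \eqref{param} gives $0.16<g<0.162$ and $2.39<\K(1/4)<2.40$.
All moments up to order $238$ decay, and those of order $241$ or more grow.
Without delay, growth begins just above order $201$.
Note that decay with $\kappa>2$ is never monotone, since the derivative of $\E|w(t)|^p$ at $t=0$ is $p(\kappa/2-1)$.

Thus a small delay lowers $K_2$ and raises $K_{10}$. The third theorem locates the transition.

\begin{theorem}\label{thm:small}
For fixed $p>1$ and $\tau\to0$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{exp:Lambda}
   \Lambda_p(\tau,\sigma)=\frac\kappa2-1+\left(\frac{\kappa^2}{2(p-1)}-(\kappa-1)^2\right)\tau+o(\tau).
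\end{equation}
The thresholds satisfy
\begin{equation}\label{exp:K}
   K_p(\tau)=2+2\,\frac{p-3}{p-1}\,\tau+o(\tau),\qquad K_3(\tau)=2+2\tau^2+O(\tau^{5/2}).
\end{equation}
Consequently:
\begin{enumerate}[(a)]
\item There is $\tau_0>0$ such that $K_p(\tau)>2$ for all $p\ge3$ and $0<\tau<\tau_0$.
For each $1<p<3$, on the other hand, $K_p(\tau)<2$ for all sufficiently small $\tau>0$.
\item There is $p_c\in(2,3)$ such that $K_p(\tau)>2$ for some $\tau>0$ if and only if $p>p_c$.
\end{enumerate}
\end{theorem}

For $p=2$ the slope in \eqref{exp:K} is $-2$, in agreement with Proposition~\ref{prop:basic}(iii).
As $p\to\infty$ it tends to $2$, the slope of $\K$ at zero.
We do not determine the value of $p_c$, nor $\lim_{p\to\infty}K_p(\tau)$ for $1/4<\tau<\pi/2$.

\section{Growth of moments: Proof of Theorem \ref{thm:lower}}\label{sec:lower}
We use the standard device of testing the solution against a Girsanov density.
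This adds a constant to the feedback coefficient in \eqref{eq:main}, and H\"older's inequality measures the cost of doing so.

\begin{lemma}\label{lem:tilt}
Let $z\in\mathbb{C}$ be such that $b:=ze^{z\tau}$ is real. Then
\begin{equation}\label{tilt}
   \Lambda_p(\tau,\sigma)\ge\Re z-\frac{(1+b)^2}{2\kappa}.
\end{equation}
If $z$ is real and positive, then $\|w(t)\|_p\ge\exp\bigl(zt-(1+b)^2t/(2\kappa)\bigr)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\theta:=(1+b)/\sigma$ and $\mathcal{E}_t:=\exp(\theta B_t-\theta^2t/2)$.
Put $u(t):=\E[\mathcal{E}_tw(t)]$ for $t\ge0$, and $u(t):=1$ for $t<0$.
H\"older's inequality gives
\begin{equation}\label{holder}
   |u(t)|\le\|w(t)\|_p\,\|\mathcal{E}_t\|_{p/(p-1)}=\|w(t)\|_p\exp\left(\frac{(1+b)^2}{2\kappa}\,t\right).
\end{equation}
By It\^o's product rule, the drift of $\mathcal{E}_tw(t)$ is $(\sigma\theta-1)\mathcal{E}_t\tw=b\,\mathcal{E}_t\tw$.
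Since $\mathcal{E}$ is a martingale, $\E[\mathcal{E}_t\tw]=u(t-\tau)$. Hence
\[
   \dot u(t)=b\,u(t-\tau)\qquad\mbox{for } t>0 .
\]
If $z>0$, then $b>0$, and $e^{zt}$ solves the same equation with a smaller initial datum.
The method of steps gives $u(t)\ge e^{zt}$, and the second claim follows from \eqref{holder}.

In general, for large $\Re s$ the Laplace transform $\hat u$ satisfies
\[
   s\,(s-be^{-s\tau})\,\hat u(s)=s-be^{-s\tau}+b .
\]
Suppose that $\limsup_{t\to\infty}t^{-1}\log|u(t)|<\Re z$.
Then this identity extends analytically to $s=z$, where it reads $0=b$.
Thus $z=0$ and $u\equiv1$, which contradicts the supposition.
Now \eqref{tilt} follows from \eqref{holder}.
\end{proof}

\textbf{Proof of Theorem \ref{thm:lower}.}
Lemma~\ref{lem:tilt} with real $z=\gamma$ gives $\Lambda_p\ge\Gamma$.
With $z=\gamma_*$ it gives
\[
   \|w(t)\|_p\ge\exp\bigl(\gamma_*(1-\K(\tau)/\kappa)\,t\bigr).
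\]
This proves exponential growth for $\kappa>\K(\tau)$, and hence $K_p\le\K$.

For $\tau\le1$, the choice $\gamma=0.4$ in \eqref{def:K} and $e^{0.4}<1.5$ yield $\K(\tau)<1.6^2/0.8=3.2$.
For $\tau\ge\pi/2$ we have $K_p(\tau)=0$. For the remaining delays we use complex $z$. Given $\vartheta\in(\pi/2,\pi)$, put
\[
   R:=-\vartheta\cot\vartheta>0,\qquad A:=\frac{\vartheta e^R}{\sin\vartheta},\qquad z:=\frac{R+i\vartheta}{\tau}.
\]
Then $ze^{z\tau}=-A/\tau$, and \eqref{tilt} gives
\begin{equation}\label{osc}
   \sup_{p>1}K_p(\tau)\le\frac{(A-\tau)^2}{2\tau R}.
\end{equation}
For $\vartheta=1.7$ we have $R>0.22$ and $2<A<2.14$.
The right-hand side is then below $1.14^2/0.44<3$ for $1\le\tau<\pi/2$.

Finally, as $\vartheta\downarrow\pi/2$ we have $R\sim\frac\pi2(\vartheta-\frac\pi2)$ and $A-\frac\pi2=O(\vartheta-\frac\pi2)$.
Letting first $\tau\to\pi/2$ and then $\vartheta\downarrow\pi/2$ in \eqref{osc} proves the last claim. \qed

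\section{Decay of moments: Proof of Theorem \ref{thm:upper}}\label{sec:upper}
The bound $\Gamma$ comes from solutions close to an exponential $e^{\gamma t}$.
We construct a Lyapunov functional that measures the amplitude of this exponential and penalizes deviations from it.
The first lemma selects $\gamma$, as a critical point of the expression defining $\Gamma$, together with the weight of the penalty.

\begin{lemma}\label{lem:param}
Let $0<\tau\le1/4$ and $0<\kappa\le\K(\tau)$. There is $\gamma\in(-3/2,\gamma_*]$ with
\begin{equation}\label{gamma}
   (1+\gamma\tau)\,e^{\gamma\tau}\,(1+\gamma e^{\gamma\tau})=\kappa .
\end{equation}
For this $\gamma$, the numbers
\begin{equation}\label{def:k}
   k:=\frac{\gamma+e^{-\gamma\tau}}{1+\gamma\tau}=\frac{(1+\gamma e^{\gamma\tau})^2}{\kappa},\qquad
   h:=\int_0^\tau e^{3s}\,\d s,\qquad \alpha:=\left(\frac1k-h\right)^{-1},\qquad M:=\alpha h
\end{equation}
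satisfy
\begin{equation}\label{constraints}
   0<k\le2,\qquad \alpha=k(1+M)>0,\qquad \alpha+\gamma^2h\le3,\qquad M\le4\tau .
\end{equation}
\end{lemma}

\begin{proof}
At $\gamma=-3/2$ the left-hand side of \eqref{gamma} is negative, because $\frac32e^{-3/8}>1$.
At $\gamma=\gamma_*$ it equals $\K(\tau)$, because $1+\gamma_*e^g=2\gamma_*(1+g)e^g$.
Hence $\gamma$ exists. The two expressions for $k$ agree by \eqref{gamma}, and $k>0$.

As a function of $\gamma>-1/\tau$, the first expression for $k$ has the derivative
\[
   \frac{1-\tau(2+\gamma\tau)e^{-\gamma\tau}}{(1+\gamma\tau)^2}\ge\frac{1-e\tau}{(1+\gamma\tau)^2}>0 .
\]
It takes the value $1$ at $\gamma=0$ and the value $2\gamma_*<2$ at $\gamma=\gamma_*$.
Next, $h\le\frac32\tau\le\frac38$, by convexity and $e^{3/4}<17/8$.
Also $g<1/6$ by \eqref{param}, since $\frac16\cdot\frac43\cdot\frac76>\frac14$.

If $\gamma\ge0$, then
\[
   \frac1k-h\ge\frac{1-3g}{2\gamma_*}=\frac12(1-3g)(1+2g)e^g\ge\frac12(1-7g^2-6g^3)\ge\frac7{18},
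\]
where we used $e^g\ge1+g$. Thus $0<\alpha\le\frac{18}7$ and $\alpha+\gamma^2h\le\frac{18}7+\frac38<3$.
If $\gamma<0$, then $1/k-h\ge5/8$, so $0<\alpha\le\frac85$ and $\alpha+\gamma^2h\le\frac85+\frac{27}{32}<3$.
In both cases $M\le\frac{18}7\cdot\frac32\tau<4\tau$.
The identity $\alpha=k(1+M)$ restates the definition of $\alpha$.
\end{proof}

With these parameters we put $x(t):=e^{-\gamma t}w(t)$ and
\[
   Z(t):=\frac{1}{1+\gamma\tau}\left(x(t)+\gamma\int_{t-\tau}^tx(s)\,\d s\right),\qquad
   \psi(t,s):=Z(t)-x(t-s),\qquad a(s):=\alpha e^{3(\tau-s)} .
\]
The quantity $Z$ is the usual spectral coordinate \cite[Chapter 7]{HVL} of the mode $e^{\gamma t}$
of the equation $\dot u=\gamma e^{\gamma\tau}\widetilde u$ from Section~\ref{sec:lower}.
Note that $\int_0^\tau a=M$. The Lyapunov functional is
\begin{equation}\label{Lyap}
   \L(t):=Z(t)^2+Q(t),\qquad Q(t):=\int_0^\tau a(s)\,\psi(t,s)^2\,\d s .
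\end{equation}

\begin{lemma}\label{lem:Lyap}
Under the assumptions of Lemma~\ref{lem:param}, for $p>2$,
\begin{equation}\label{est:Lyap}
   \Lambda_p(\tau,\sigma)\le\Lambda^*:=\gamma-\frac k2\left(1-\frac{M}{p-2}\right).
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{eq:main} we get $\d x=-\gamma x\,\d t+e^{-\gamma\tau}\tx\,(-\d t+\sigma\,\d B_t)$. Therefore
\begin{equation}\label{dZ}
   \d Z=\tx\,(-k\,\d t+\varsigma\,\d B_t),\qquad \varsigma:=\frac{\sigma e^{-\gamma\tau}}{1+\gamma\tau}.
\end{equation}
Condition \eqref{gamma} says precisely that $(p-1)\varsigma^2=k$.

The definition of $Z$ gives $\psi(t,0)=-\gamma\int_0^\tau\psi(t,s)\,\d s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{psi0}
   a(0)\,\psi(t,0)^2\le\gamma^2Q\int_0^\tau\frac{a(0)}{a(s)}\,\d s=\gamma^2hQ .
\end{equation}
Since $x=Z-\psi(t,0)$, it follows that $x^2\le C\L$ with a constant $C$.
Moreover, almost surely $\L(t)>0$ for all $t\ge0$, because $w$ does not vanish identically on $[t-\tau,t]$.

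Let $P:=\int_0^\tau a(s)\psi(t,s)\,\d s$ and $\ell:=Z+P$.
The expression $Q=\int_{t-\tau}^ta(t-s)(Z(t)-x(s))^2\,\d s$ is a quadratic polynomial in $Z(t)$,
with coefficients that are continuously differentiable in $t$. It\^o's formula gives
\[
   \d\L=-D\,\d t+2\ell\,\d Z+(1+M)\varsigma^2\tx^2\,\d t,\qquad
   D:=\alpha(Z-\tx)^2+3Q-a(0)\psi(t,0)^2 .
\]
By \eqref{psi0} and \eqref{constraints},
\begin{equation}\label{D1}
   D\ge\alpha\bigl((Z-\tx)^2+Q\bigr)=k(1+M)\bigl(\L-2Z\tx+\tx^2\bigr).
\end{equation}

Expanding the squares, we find the identity
\begin{equation}\label{key}
   M\bigl((1+M)\L-\ell^2\bigr)-\bigl((1+M)Z-\ell\bigr)^2=(1+M)(MQ-P^2).
\end{equation}
Its right-hand side is nonnegative by the Cauchy--Schwarz inequality. We may therefore define
\[
   \xi:=\frac{\tx\,\ell}{\L},\qquad \zeta:=\frac{|\tx|}{\L}\sqrt{(1+M)\L-\ell^2}.
\]
These definitions and \eqref{key} give
\[
   \frac{(1+M)\tx^2}{\L}=\xi^2+\zeta^2,\qquad
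   \frac{(1+M)Z\tx}{\L}=\xi+\frac{\tx\,\bigl((1+M)Z-\ell\bigr)}{\L}\le\xi+\sqrt M\,\zeta .
\]
Inserting both relations into \eqref{D1}, we obtain
\begin{equation}\label{D2}
   \frac{D}{\L}\ge k\Bigl((\xi-1)^2+(\zeta-\sqrt M)^2\Bigr).
\end{equation}

A second application of It\^o's formula yields
$\d\L^{p/2}=p\,\L^{p/2}\,(H\,\d t+\varsigma\xi\,\d B_t)$, where
\[
   H=-\frac{D}{2\L}-k\xi+\frac{\varsigma^2}2\left(\frac{(1+M)\tx^2}{\L}+(p-2)\xi^2\right)
    =-\frac{D}{2\L}-k\xi+\frac k2\left(\xi^2+\frac{\zeta^2}{p-1}\right).
\]
When \eqref{D2} is inserted, all terms containing $\xi$ cancel:
\[
   H\le-\frac k2+\frac k2\left(\frac{\zeta^2}{p-1}-(\zeta-\sqrt M)^2\right)\le-\frac k2+\frac k2\,\frac{M}{p-2}=\Lambda^*-\gamma .
\]
In the second inequality we maximized over $\zeta$, using $p>2$.
Thus $e^{p(\gamma-\Lambda^*)t}\L(t)^{p/2}$ is a nonnegative local supermartingale, and its expectation is at most $\L(0)^{p/2}$.
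Since $|w|^p\le C^{p/2}e^{p\gamma t}\L^{p/2}$, we obtain \eqref{est:Lyap}.
\end{proof}

\textbf{Proof of Theorem \ref{thm:upper}.}
The lower bound in \eqref{rate} and the upper bound in \eqref{twosided} are contained in Theorem~\ref{thm:lower}.
Let $\eps:=4\tau/(p-2)$. For $\kappa\le\K(\tau)$, Lemmata~\ref{lem:param} and \ref{lem:Lyap} give
\[
   \Lambda_p\le\gamma-(1-\eps)\frac k2 .
\]
By \eqref{def:k} we have $\gamma-k/2\le\Gamma(\tau,\kappa)$. Together with $k\le2$, this proves \eqref{rate}.

The lower bound in \eqref{twosided} is trivial if $\eps\ge1$. If $\eps<1$ and $\kappa<(1-\eps)\K(\tau)$, then
\[
   \Lambda_p\le\gamma-(1-\eps)\frac{(1+\gamma e^{\gamma\tau})^2}{2\kappa}<\gamma-\frac{(1+\gamma e^{\gamma\tau})^2}{2\K(\tau)}\le0 .
\]
The last inequality is clear for $\gamma\le0$ and follows from \eqref{def:K} for $\gamma>0$. \qed

\medskip
\textbf{Proof of Corollary \ref{cor}.}
In (a) we have $n:=\K(\tau)/\sigma^2>6$. If $p>n+1$, then $\kappa>\K(\tau)$ and Theorem~\ref{thm:lower} applies.
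If $p=n-1$, then $\kappa=(1-2/n)\K(\tau)$, while
\[
   \frac{4\tau}{p-2}\le\frac1{n-3}<\frac2n .
\]
By \eqref{twosided} this moment decays exponentially, and so do all lower ones.

In (b), formula \eqref{param} and $g<1/6$ give $\K(\tau)\ge2(1+g)$ and $4\tau/(p-2)\le\tau/2<0.8g$.
Hence $K_p(\tau)\ge2(1+g)(1-0.8g)>2$. \qed

\section{Small delays: Proof of Theorem \ref{thm:small}}\label{sec:small}
In this section $p>1$ is fixed and $\sigma$ ranges over a compact subset of $(0,\infty)$.
All constants depend only on $p$ and this set, and $\tau$ is taken sufficiently small in terms of them.
In particular, all error terms are uniform in $t$. We write
\[
   y(t):=\E|w(t)|^p,\qquad \omega(t):=\sup_{t-\tau\le s\le t}|w(s)-w(t)| .
\]
The function $y$ is locally absolutely continuous, and It\^o's formula gives, for almost every $t>0$,
\begin{equation}\label{doty}
   \frac{\dot y}{p}=\E\Bigl[-|w|^{p-2}w\,\tw+\frac\kappa2|w|^{p-2}\tw^2\Bigr].
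\end{equation}
For $p<2$ this uses the It\^o--Tanaka and occupation times formulas \cite[Chapter VI]{RY}.
All relations involving $\dot y$ below are meant for almost every $t$.

The basic observation is that $w(t)$ is conditionally Gaussian; compare the formal expansion in \cite{Frank}.
For $t\ge\tau$, given $\F_{t-\tau}$, the increment $w-\tw$ is normal with mean $-m$ and variance $v>0$, where
\[
   m:=\int_{t-2\tau}^{t-\tau}w(s)\,\d s,\qquad v:=\sigma^2\int_{t-2\tau}^{t-\tau}w(s)^2\,\d s .
\]
For $0<t<\tau$ the same holds unconditionally, with $m:=t$ and $v:=\sigma^2t$.
In particular, $\tw\ne0$ almost surely for each $t$.
By the Cauchy--Schwarz inequality, $m^2\le\tau v/\sigma^2\le v$. For $t\ge\tau$ we also have
\begin{equation}\label{mv}
   |m-\tau\tw|\le\tau\tom,\qquad |v-\sigma^2\tau\tw^2|\le C\tau\tom\,(|\tw|+\tom).
\end{equation}
Let $N$ be a standard normal variable, and define
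\[
   f(x):=-|x|^{p-2}x+\frac\kappa2|x|^{p-2},\qquad \phi(\mu,\nu):=\E f\bigl(1-\mu+\sqrt\nu N\bigr).
\]
Conditioning in \eqref{doty} then gives
\begin{equation}\label{doty2}
   \frac{\dot y}{p}=\E\left[|\tw|^p\,\phi\Bigl(\frac m{\tw},\frac v{\tw^2}\Bigr)\right].
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\nu>0$ and $\mu^2\le\nu$. Then
\begin{align}
   \phi(\mu,\nu)&=f(1)-f'(1)\mu+\tfrac12f''(1)\nu+O(\mu^2+\nu^{3/2})\qquad\mbox{if }\nu\le\tfrac1{16},\label{phi1}\\
   |\phi(\mu,\nu)-f(1)|&\le C(\nu^{1/2}+\nu^{p/2}).\label{phi2}
\end{align}
If $p<2$, then also $\E|1-\mu+\sqrt\nu N|^{p-2}\le C$.
\end{lemma}

\begin{proof}
Put $X:=1-\mu+\sqrt\nu N$, and first let $\nu\le1/16$, so that $|\mu|\le1/4$.
On $[1/2,3/2]$ we replace $f$ by its second-order Taylor polynomial at $1$.
The error is at most $C\E|X-1|^3\le C\nu^{3/2}$.
Outside this interval, the density of $X$ is at most $(2\pi\nu)^{-1/2}e^{-(x-1)^2/(8\nu)}$.
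Both $f$ and the polynomial are locally integrable and grow polynomially,
so this region contributes $O(\nu^{3/2})$ to either expectation.
This proves \eqref{phi1}, and also \eqref{phi2} for $\nu\le1/16$.

For every $\beta>-1$, the function $x\mapsto\E|x+N|^\beta$ is locally bounded and asymptotic to $|x|^\beta$ at infinity.
By scaling, $\E|X|^\beta\le C_\beta(|1-\mu|+\sqrt\nu)^\beta$.
Since $1\le|1-\mu|+\sqrt\nu\le1+2\sqrt\nu$, the choices $\beta=p-1$ and $\beta=p-2$ give the remaining claims.
\end{proof}

The first part of the next lemma extends the forward-backward estimate of \cite[Section 4]{H} to moments of order $p$,
by the same continuation argument.

\begin{lemma}\label{lem:fb}
For sufficiently small $\tau$ and all $t\in\R$,
\begin{equation}\label{fb}
   |\dot y|\le Cy,\qquad \ty\le2y,\qquad \|\omega(t)\|_p\le C\sqrt\tau\,\|w(t)\|_p .
\end{equation}
\end{lemma}

\begin{proof}
We have $|\dot y|\le C_0(y+\ty)$. For $p\ge2$ this follows from \eqref{doty} and Young's inequality.
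For $p<2$, the second term in \eqref{doty} is instead bounded by $C\ty$, by the last claim of Lemma~\ref{lem:gauss}.

Let $\tau$ be so small that $e^{3C_0\tau}<2$.
Suppose that $\ty\le2y$ on $(-\infty,T]$, which is true for $T=0$.
Then $|\dot y|\le3C_0y$ on this interval, so $y(T-\tau)\le e^{3C_0\tau}y(T)<2y(T)$.
By continuity, the inequality $\ty\le2y$ persists beyond $T$.
It therefore holds for all times, which proves the first two estimates.

By \eqref{eq:main} and the Burkholder--Davis--Gundy inequality,
\[
   \|\omega(t)\|_p\le C_1\sqrt\tau\,\Bigl\|\sup_{t-2\tau\le s\le t-\tau}|w(s)|\Bigr\|_p\le C_1\sqrt\tau\,\bigl(\|\tw\|_p+\|\tom\|_p\bigr).
\]
Thus the ratio $\rho(t):=\|\omega(t)\|_p/\|w(t)\|_p$ satisfies $\rho(t)\le2C_1\sqrt\tau\,(1+\rho(t-\tau))$, and it vanishes for $t\le0$.
If $4C_1\sqrt\tau\le1$, induction gives $\rho\le4C_1\sqrt\tau$.
\end{proof}

\begin{lemma}\label{lem:first}
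Let $\delta:=\frac12\min\{1,p-1\}$. For $t\ge2\tau$,
\[
   \frac{\dot y}{py}=\frac\kappa2-1+\left(\frac{\kappa^2}{2(p-1)}-(\kappa-1)^2\right)\tau+O(\tau^{1+\delta}).
\]
\end{lemma}

\begin{proof}
Put $c_0:=f(1)=\kappa/2-1$ and
\[
   c_1:=-f'(1)+\frac{\sigma^2}2f''(1)=p-1-(p-2)\kappa+\frac{(p-2)(p-3)}{4(p-1)}\kappa^2 .
\]
For $t\ge\tau$, let $\Phi$ denote the random variable under the expectation in \eqref{doty2}.
On the event $\{\tom\le|\tw|\}$ we have $|m/\tw|\le2\tau$ and $v/\tw^2\le4\sigma^2\tau\le1/16$.
There \eqref{phi1} and \eqref{mv} give
\[
   \bigl|\Phi-(c_0+c_1\tau)|\tw|^p\bigr|\le C\tau|\tw|^{p-1}\tom+C\tau^{3/2}|\tw|^p .
\]
On the event $\{\tom>|\tw|\}$ we have $v\le C\tau\tom^2$, and \eqref{phi2} gives
\[
   \bigl|\Phi-(c_0+c_1\tau)|\tw|^p\bigr|\le C\bigl(|\tw|^{p-1}v^{1/2}+v^{p/2}+\tau|\tw|^p\bigr)\le C\sqrt\tau\,\tom^p .
\]
By H\"older's inequality and \eqref{fb}, these two bounds have expectations $O(\tau^{3/2})y$ and $O(\tau^{(p+1)/2})y$. Hence
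\begin{equation}\label{doty3}
   \frac{\dot y}{py}=(c_0+c_1\tau)\frac{\ty}{y}+O(\tau^{1+\delta})\qquad\mbox{for }t\ge\tau .
\end{equation}
By \eqref{fb} we have $\ty/y=1+O(\tau)$, so \eqref{doty3} implies $\dot y/y=pc_0+O(\tau)$ for $t\ge\tau$.
Integration over $[t-\tau,t]$ gives $\ty/y=1-pc_0\tau+O(\tau^2)$ for $t\ge2\tau$.
We insert this into \eqref{doty3} and use
\[
   c_1-pc_0^2=\frac{\kappa^2}{2(p-1)}-(\kappa-1)^2 . \qedhere
\]
\end{proof}

At the delay-free threshold $\kappa=2$, the coefficient of $\tau$ equals $(3-p)/(p-1)$.
The next lemma explains why it vanishes at $p=3$.
In that case the two terms in \eqref{doty} are, up to a common factor, the mixed terms of $(w-\tw)^3$.
Growth or decay is then decided by the third moment of the increment.

\begin{lemma}\label{lem:three}
Uniformly for $|\sigma^2-1|\le2\tau^2$,
\[
   \Lambda_3(\tau,\sigma)=\sigma^2-1-\tau^2+O(\tau^{5/2}).
\]
\end{lemma}

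\begin{proof}
Let $p=3$, $t\ge\tau$ and $\Delta:=w-\tw$. The binomial formula gives
\[
   -3|w|w\tw+3|w|\tw^2=\sgn(w)\bigl(\Delta^3+\tw^3\bigr)-|w|^3 .
\]
The signs of $w$ and $\tw$ can differ only if $|\Delta|\ge|\tw|$. Hence \eqref{doty} becomes
\begin{equation}\label{cube}
   \dot y+y-\ty=3(\sigma^2-1)\E\bigl[|w|\tw^2\bigr]+\E\bigl[\sgn(\tw)\Delta^3\bigr]+\mathcal{R},\qquad
   |\mathcal{R}|\le4\E\bigl[|\Delta|^3\mathbf{1}_{\{|\Delta|\ge|\tw|\}}\bigr].
\end{equation}
We treat the three terms in turn.

Since $|\Delta|\le\omega$, Lemma~\ref{lem:fb} gives $\E[|w|\tw^2]=(1+O(\sqrt\tau))\,y$.

Next, $\E[\Delta^3\,|\,\F_{t-\tau}]=-m^3-3mv$, and \eqref{mv} gives
\[
   |m^3+3mv-3\sigma^2\tau^2\tw^3|\le C\tau^2\tom\,(|\tw|+\tom)^2+C\tau^3(|\tw|+\tom)^3 .
\]
By \eqref{fb} and $\sigma^2=1+O(\tau^2)$, we get $\E[\sgn(\tw)\Delta^3]=(-3\tau^2+O(\tau^{5/2}))\,y$.

To bound $\mathcal{R}$ we condition on $\F_{t-\tau}$ and recall that $m^2\le v$.
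On $\{\tom\le|\tw|\}$ we bound the integrand by $\Delta^6/|\tw|^3$,
whose conditional expectation is at most $Cv^3/|\tw|^3\le C\tau^3|\tw|^3$.
On $\{\tom>|\tw|\}$ we bound it by $|\Delta|^3$,
whose conditional expectation is at most $Cv^{3/2}\le C\tau^{3/2}\tom^3$.
By \eqref{fb}, $\mathcal{R}=O(\tau^3)\,y$.

The left-hand side of \eqref{cube} is the derivative of $Y(t):=y(t)+\int_{t-\tau}^ty(s)\,\d s$,
and $Y=(1+O(\tau))\,y$ by \eqref{fb}. Therefore
\[
   \dot Y=3\bigl(\sigma^2-1-\tau^2+O(\tau^{5/2})\bigr)Y\qquad\mbox{for }t\ge\tau,
\]
which proves the claim.
\end{proof}

\textbf{Proof of Theorem \ref{thm:small}.}
Integrating the formula of Lemma~\ref{lem:first} in time gives \eqref{exp:Lambda}.
For fixed $\eps>0$ and $\kappa=2+\bigl(2\frac{p-3}{p-1}\pm\eps\bigr)\tau$, it yields $\Lambda_p=\pm\eps\tau/2+o(\tau)$.
Since $\Lambda_p$ is nondecreasing in $\sigma$, the first expansion in \eqref{exp:K} follows.
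The second follows in the same way from Lemma~\ref{lem:three},
applied with $\sigma^2=1+\tau^2\pm C\tau^{5/2}$ for a large constant $C$.

Statement (a) follows from \eqref{exp:K} and the inequality $K_p\ge K_3$ for $p\ge3$.

For (b), let $J$ be the set of $p>1$ such that $K_p(\tau)>2$ for some $\tau>0$.
By Proposition~\ref{prop:basic}(ii), the function $p\mapsto K_p(\tau)$ is nondecreasing and continuous.
Hence $J$ is open, and it contains every number larger than one of its elements.
Since $3\in J$ by (a), we have $J=(p_c,\infty)$ with $p_c<3$.

It remains to show that $p_c>2$.
By (a), there is $\tau_1>0$ with $K_{5/2}(\tau)<2$ for $0<\tau<\tau_1$.
By Proposition~\ref{prop:basic}(iii), $K_2$ is nonincreasing and $K_2(\tau_1)<2$.
Choose $p\in(2,5/2]$ with $(p-1)K_2(\tau_1)\le2$.
Proposition~\ref{prop:basic}(ii) then gives $K_p(\tau)\le K_{5/2}(\tau)<2$ for $\tau<\tau_1$,
and $K_p(\tau)\le(p-1)K_2(\tau)\le2$ for $\tau\ge\tau_1$.
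Thus $p\notin J$, and $p_c\ge p>2$. \qed

\end{document}
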